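# Products of Ratios of Heavy-Tailed Random Matrices: Limits at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues near the origin of a product of a fixed number $n$ of independent ratios $B_j^{-1}A_j$ of large, square or almost square, real or complex matrices with i.i.d. symmetric entries. Complex Gaussian entries give the Cauchy-Lorentz ensemble, whose limit is determinantal with a ${}_0F_{n-1}$ kernel and a Meijer $G$-weight. We prove that the Gaussian limit persists for numerators with any law in Feller's class, Cauchy entries included, and for a class of sparse numerators, provided each denominator is the identity or has entries in the Gaussian domain of attraction. For square factors we also find the limit when some denominators have regularly varying tails of index less than 2. It depends only on the field and on the indices of the denominators, and in the complex case it is never the hypergeometric process.

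## 1. Introduction

The eigenvalues of a product of complex Ginibre matrices form a determinantal point process. At the origin its limit remembers the number of factors, through a hypergeometric kernel [1, 2]. Bouali [3] found the same kernel for products of Cauchy-Lorentz matrices, which are ratios $B^{-1}A$ of Gaussian matrices. The abstract of [3] speaks of independent Cauchy entries, but its computations concern this unitarily invariant ensemble, whose entries are dependent. Gaussian products with a growing number of factors were treated in [4].

Less is known without invariance. Kopel, O'Rourke and Vu [5] proved bulk universality for products of subgaussian matrices with four matching moments, and left the origin open. For one ratio, the Ginibre limit was obtained by Chafaï, García-Zelada and Xu [6] with four matching moments, and at the origin by Vianna [7] with two. Both papers require a bounded density and finite moments of all orders. For the least singular value of one matrix, universality is known under a high moment assumption [8], for polynomially sparse matrices [9], and for stable entries of almost every index [10].

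Here we treat $Y_n=B_1^{-1}A_1\cdots B_n^{-1}A_n$ for every fixed $n$, allowing infinite variance and infinite mean. Numerators and denominators turn out to play different roles. Within a class that requires no regular variation, the laws of the numerators affect only a deterministic scale. In particular, the limit in [3] does hold for products of matrices with independent complex Cauchy entries. The tail indices of the denominators, on the other hand, select the limit from a new family. We always assume symmetric entries, we prove convergence in law of point processes, and we do not treat the bulk.

Several ideas are borrowed. The recursion for the resolvent of a heavy-tailed matrix goes back to [11, 12, 13], and our uniqueness proof for it uses Vontobel's concavity of the Bethe entropy [14]. Exchanging small entries for a Gaussian component is an idea of Aggarwal, Lopatto and Yau [15]. Reading the small singular values off a few rows is due to Tao and Vu [8]. The expansion in orthogonal minors extends the one used by Vianna [7] for one light-tailed ratio.

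Section two defines the ensemble and states the two theorems. Sections three and four control the resolvent of one numerator on the scale of its singular value spacing. Section five gives the limit of its small singular values and singular vectors, and section six treats the product. Two auxiliary arguments are placed in the appendices.

## 2. The ensemble and its limits

Let $\mathbb F=\mathbb R$, $\beta=1$, $\mathbb U=\{\pm1\}$, or $\mathbb F=\mathbb C$, $\beta=2$, $\mathbb U=\{\pm1,\pm i\}$. An $\mathbb F$-valued variable is *symmetric* if its law is invariant under multiplication by $\mathbb U$. A standard Gaussian $g$ is symmetric with $\mathbb E|g|^2=1$. All matrix dimensions are $N+O(1)$ unless stated otherwise, and $N\to\infty$.

**Numerators.** A matrix $A$ is *regular* if its entries are i.i.d. copies of a symmetric variable $\xi$, which may depend on $N$, such that for some $\gamma\in(0,1)$ and constants independent of $N$,
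$$N\,\mathbb E\min(|\xi|^2/t^2,1)\le Ct^{-\gamma}\qquad(t\ge1),\tag{R1}$$
$$\sup_a\mathbb P\big(|\xi_1+\dots+\xi_{\lceil\delta N\rceil}-a|\le t\big)\le C_\delta\,(t+1/N)^\gamma\qquad(t,\delta>0).\tag{R2}$$
Here the $\xi_i$ are independent copies of $\xi$.

For examples, let $\zeta\not\equiv0$ be a fixed symmetric variable in Feller's class, that is,
$$\limsup_{t\to\infty}\frac{t^2\,\mathbb P(|\zeta|>t)}{\mathbb E[|\zeta|^2;|\zeta|\le t]}<\infty .$$
This class contains the domains of attraction of all stable laws. Appendix B shows that a suitable multiple of the matrix with entries $\zeta$ is regular. This remains true if each entry is kept only with probability $d/N$, provided that $d\ge N^\varepsilon$, or that $\zeta$ has a bounded density and $d/\log N\to\infty$.

To a regular matrix we attach
$$\ell=\big[N^{-1/4}(AA^*+N^{-1/2})^{-1}\big]_{11},\qquad \rho=\mathbb E\ell,\qquad r(\alpha)=(\mathbb E\ell^{\alpha/2})^{1/\alpha}\quad(0<\alpha\le2).$$
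By Proposition 4.1, $\rho$ and $r(\alpha)$ stay bounded away from $0$ and $\infty$.

**Denominators.** Let $B$ be square, with i.i.d. copies of a fixed symmetric variable $\zeta$ as entries. We say that $B$ has *index $\alpha\in(0,2)$*, with norming $a=a(N)$, if
$$N^2\,\mathbb P(|\zeta|>ta)\to t^{-\alpha}\qquad(t>0).$$
This means that the tail of $|\zeta|$ is regularly varying. We say that $B$ has *index 2* if $\zeta$ is in the Gaussian domain of attraction:
$$N^2\,\mathbb P(|\zeta|>ta)\to0\quad(t>0),\qquad N^2a^{-2}\,\mathbb E[|\zeta|^2;|\zeta|\le a]\to1 .$$
We also allow $B=I$, to which we assign index 2 and norming $a=\sqrt N$.

**The product.** Fix $n$ and integers $\nu_j\ge0$ with $\nu_1=\nu_{n+1}=0$, and put $N_j=N+\nu_j$. Let $A_j$ be regular of size $N_j\times N_{j+1}$. Let $B_j$ be of size $N_j\times N_j$, with index $\alpha_j$ and norming $a_j$. All these matrices are independent and over the same field. With indices modulo $n$, put
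$$Y_n=B_1^{-1}A_1\cdots B_n^{-1}A_n,\qquad t_N=\prod_{j=1}^n a_j\,r_{j-1}(\alpha_j)\,r_j(\alpha_j).$$
The $B_j$ are invertible with probability tending to one, by Proposition 5.3 and Appendix B. Let $\Xi_N$ be the point process of the eigenvalues of $t_NY_n$. Point processes carry the vague topology.

**Theorem 2.1.** *In this setting, suppose that $\alpha_1=\dots=\alpha_n=2$. Then $\Xi_N$ converges in law to a process that depends only on $\mathbb F$, $n$ and the $\nu_j$. For $\mathbb F=\mathbb C$ it is the determinantal process with kernel*
$$\mathbb K_n(z,w)=\frac{\sqrt{\omega_n(z)\omega_n(w)}}{\pi\prod_j\nu_j!}\;{}_0F_{n-1}(-;1+\nu_2,\dots,1+\nu_n;z\bar w),\qquad 
\omega_n(z)=G^{n,0}_{0,n}\Big(\begin{matrix}-\\ \nu_1,\dots,\nu_n\end{matrix}\Big|\,|z|^2\Big).$$

To describe the other limits, let $\Theta_1\le\dots\le\Theta_s$ be the singular values of an $s\times(s+\nu)$ standard Gaussian matrix. By [16, Theorem 1], as $s\to\infty$ the variables $\sqrt s\,\Theta_k$ converge jointly in law to the hard edge process $0<b_1<b_2<\cdots$ with parameter $\nu$.

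Deleting $K\ge2$ rows, and using interlacing and the mean of an inverse Wishart matrix as in [7], gives $\mathbb E\sum_{k>K}(s\Theta_k^2)^{-1}\le1/(K-1)$. Hence $\mathbb Eb_k^{-2}=O(k^{-2})$ for large $k$, and
$$\big((s\Theta_k^2)^{-1}\big)_k\to(b_k^{-2})_k\ \text{ in law in }\ell^1,\qquad \sum_kb_k^{-1-\varepsilon}<\infty\ \text{ a.s. for all }\varepsilon>0.\tag{2.1}$$
Finite sequences are always padded with zeros.

Let $\mathcal M^{(2)}$ be an infinite array of independent standard Gaussians. For $\alpha<2$ put
$$\mathcal M^{(\alpha)}_{kk'}=\sum_{l\ge1}\Gamma_l^{-1/\alpha}g_{lk}\,g'_{lk'},$$
where $(\Gamma_l)$ is a unit Poisson process on $(0,\infty)$ and the $g,g'$ are independent standard Gaussians.

**Theorem 2.2.** *In the same setting, suppose that all $\nu_j=0$, and let $\alpha_1,\dots,\alpha_n\in(0,2]$. Then $\Xi_N$ converges in law to the zero set of the random entire function*
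$$f(z)=\lim_{K\to\infty}\det\big(I_K-z\,D_n^K\mathcal M_n^K\cdots D_1^K\mathcal M_1^K\big).$$
*Here the $D_j$ are copies of $\operatorname{diag}(1/b_k)$ with $\nu=0$, and $\mathcal M_j$ is a copy of $\mathcal M^{(\alpha_j)}$, all independent. The superscript denotes the $K\times K$ corner, and the limit holds locally uniformly, in probability.*

*Suppose moreover that some $\alpha_j<2$. Then almost surely $f$ has a zero and has order at most $(\sum_j\alpha_j^{-1})^{-1}<2/n$. In this case, for $\mathbb F=\mathbb C$, no deterministic rescaling of the spectrum of $Y_n$ converges to the process with kernel $\mathbb K_n$.*

## 3. Bounds for the resolvent

In sections three to five, $A$ is regular of size $p\times q$, and $N$ is large. The bounds of this section are uniform over matrices with given constants in (R1), (R2) and a given bound on $|p-N|+|q-N|$.

Let $\sigma_1\le\dots\le\sigma_{\min(p,q)}$ be the singular values of $NA$. For $\kappa>0$ and $\eta=\kappa/N$ put
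$$L(\kappa)=\eta(AA^*+\eta^2)^{-1},\qquad R(\kappa)=\eta(A^*A+\eta^2)^{-1},\qquad m(\kappa)=\sum_k\frac{\kappa}{\sigma_k^2+\kappa^2}.$$
Each of these lies within a factor $\max(\kappa,1/\kappa)$ of its value at $\kappa=1$. Moreover
$$N^{-1}\operatorname{tr}L=m+(p-q)_+/\kappa,\qquad N^{-1}\operatorname{tr}R=m+(q-p)_+/\kappa.\tag{3.1}$$
Let $A_T$ consist of the rows in a set $T$, and let $R^{(T)}$ be computed without these rows. The Schur complement formula and a rank count give
$$L_{TT}=(\eta+A_TR^{(T)}A_T^*)^{-1},\qquad R\le R^{(T)}\le1/\eta,\qquad \operatorname{tr}(R^{(T)}-R)\le|T|/\eta.\tag{3.2}$$
The same holds for columns, with $L$ and $R$ exchanged.

For $Q\ge0$, let $\mathfrak s_{k,\delta}(Q)$ be the largest $h$ such that $Q_{TT}\ge hI$ for at least $\delta N$ pairwise disjoint sets $T$ of size $k$. We use this only for $\delta\le1/(4k)$.

**Lemma 3.1.** *Let $x$ be a row of $A$ and let $Q\ge0$ be deterministic.*

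1. *For $t\ge1$, $\ \mathbb P(xQx^*>t\operatorname{tr}Q/N)\le Ct^{-\gamma/2}$.*
2. *If $Q\le N$, $a\ge1$ and $k>2a/\gamma$, then $\mathbb E(N^{-1}+xQx^*)^{-a}\le C_{a,k,\delta}\,\mathfrak s_{k,\delta}(Q)^{-a}$.*

**Proof.** By (R1), some entry of $x$ exceeds $\sqrt t$ in modulus with probability at most $Ct^{-\gamma/2}$. After truncation at $\sqrt t$, the form has mean at most $Ct^{1-\gamma/2}\operatorname{tr}Q/N$. Markov's inequality gives the first assertion.

For the second we use Hölder's inequality on the Fourier side, in the manner of Halász. Put $h=\mathfrak s_{k,\delta}(Q)$. Take disjoint $k$-sets $T_1,\dots,T_M$ with $Q_{T_lT_l}\ge h$, where $M\ge\delta N/2$ is even. The function $\varphi(z)=\mathbb Ee^{i\operatorname{Re}(\xi z)}$ is real, and $\varphi^M$ is the characteristic function of $S=\xi_1+\dots+\xi_M$. By (R2),
$$\mathbb Ee^{-t|S|^2}\le C(t^{-\gamma/2}+N^{-\gamma}).\tag{3.3}$$
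For $u>0$ let $g$ be the Gaussian vector with $\mathbb Ee^{i\operatorname{Re}(yg)}=e^{-uyQy^*}$ for all rows $y$. Then
$$\mathbb Ee^{-uxQx^*}=\mathbb E\prod_j\varphi(g_j)\le\prod_{l=1}^M\Big(\mathbb E\prod_{j\in T_l}\varphi(g_j)^M\Big)^{1/M}\le\big(\mathbb Ee^{-uh|S|^2}\big)^k .$$
In the last step, the $l$-th expectation equals $\mathbb Ee^{-uyQ_{T_lT_l}y^*}$, where $y$ consists of $k$ independent copies of $S$.

Multiply by $u^{a-1}e^{-u/N}$ and integrate over $u$, using (3.3) for $u>1/h$. We obtain the bound $C(h^{-a}+N^{a-k\gamma})$. Finally, $N^{a-k\gamma}\le N^{-a}\le h^{-a}$. ∎

**Proposition 3.2.** *Uniformly in $1\le\kappa\le N$, the variable $m$ is tight, and for every $a\ge1$,*
$$\mathbb E\Big(\frac{L_{11}}{1+m}\Big)^a+\mathbb E\Big(\frac{R_{11}}{1+m}\Big)^a\le C_a.$$

**Proof.** The function $\mathfrak s_{k,\delta}$ is monotone. Thus (3.2) and Lemma 3.1, applied conditionally on $R^{(\{i\})}$, give
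$$\mathbb E\big(\mathfrak s_{k,\delta}(R)\,L_{ii}\big)^a\le C_{a,k,\delta}\qquad(k>2a/\gamma).\tag{3.4}$$

*Moments.* Put $\bar m=1+m$ and $\delta=1/(4k)$, and let $t\ge2$. Fix $\lfloor q/k\rfloor$ disjoint $k$-sets of columns $T_1,T_2,\dots$. Call such a set $T$ bad if $R_{TT}\ge1/(t\bar m)$ fails. If $\bar m\,\mathfrak s_{k,\delta}(R)<1/t$, at least half of the sets are bad. By exchangeability, for each fixed $l$,
$$\mathbb P\big(\bar m\,\mathfrak s_{k,\delta}(R)<1/t\big)\le C_l\,\mathbb P(T_1,\dots,T_l\text{ are bad}).$$

Let $L'$ be computed without the columns in $T_1\cup\dots\cup T_l$. Then $\operatorname{tr}L'/N\le C\bar m$, and $L'$ dominates the matrix obtained by deleting only one $T_i$. By (3.2), badness of $T_i$ implies
$$\sum_{j\in T_i}x_j^*L'x_j>ct\operatorname{tr}L'/N,$$
where $x_j$ is the $j$-th column. Given $L'$, these $l$ events are independent, and each has probability at most $Ct^{-\gamma/2}$.

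As $l$ is arbitrary, all moments of $1/(\bar m\,\mathfrak s_{k,\delta}(R))$ are bounded. Cauchy-Schwarz and (3.4) with exponent $2a$ give the bound for $L_{11}$. The bound for $R_{11}$ follows by considering $A^*$.

*Tightness.* The event $E_K=\{\sum_jR_{jj}^2\le KN\bar m^2\}$ has probability at least $1-C/K$. Fix $k>2/\gamma$ and work on $E_K\cap\{m\ge M\}$, where $M\ge1$.

Since $\operatorname{tr}R\ge Nm$, Cauchy-Schwarz shows that $S=\{j:R_{jj}\ge m/4\}$ has at least $N/(16K)$ elements. Since $\operatorname{tr}R^2\le N\operatorname{tr}R\le CN^2m$, at most $CN^2/M$ pairs $i\ne j$ satisfy $|R_{ij}|>m/(8k)$.

Choose $M=M(K)$ large. Then every subset of $S$ with at least $N/(32K)$ elements contains a $k$-set $T$ free of such pairs, as a random choice of $T$ shows. For this set, $R_{TT}\ge m/8$ by diagonal dominance. Extracting such sets one after another gives $\mathfrak s_{k,\delta}(R)\ge m/8$ with $\delta=1/(32Kk)$.

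Averaging (3.4) over $i$, with $a=1$, now yields $\mathbb E[m^2;E_K,\ m\ge M]\le C_K$. This proves tightness. ∎

In particular, $N^{-1}\sum_iL_{ii}^2$ and $N^{-1}\sum_jR_{jj}^2$ are tight.

## 4. Density of singular values at the origin

Put $\Psi_N(t)=N\,\mathbb E(1-e^{-t|\xi|^2})$. By (R1), $\Psi_N(t)\le C(t^{\gamma/2}+t)$. Jensen's inequality over the signs of the $\xi_i$, together with (R2), gives
$$(1-\Psi_N(t)/N)^N\le\mathbb Ee^{-t|\xi_1+\dots+\xi_N|^2}\le C(t^{-\gamma/2}+N^{-\gamma}).\tag{4.1}$$
So every subsequence has a further one along which $\Psi_N$ converges, locally uniformly, to an unbounded Bernstein function
$$\Psi(t)=\vartheta t+\int_0^\infty(1-e^{-tw})\Lambda(dw)\le C(t^{\gamma/2}+t).\tag{4.2}$$
Unboundedness means that $\vartheta>0$ or that $\Lambda$ has infinite mass.

**Proposition 4.1.** *The numbers $\rho$ and $r(\alpha)$ are bounded away from $0$ and $\infty$. For every Lipschitz function $\phi$ and every $\varepsilon>0$,*
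$$\lim_{\kappa\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\Big|\frac1p\sum_i\phi(L_{ii}(\kappa))-\mathbb E\phi(\ell)\Big|+|m(\kappa)-\rho|>\varepsilon\Big)=0 .$$
*If $\Psi_N(t)\to ct^{\alpha/2}$, then*
$$\rho\to\Gamma(1+2/\alpha)\big(\Gamma(1+\alpha/2)/c\big)^{1/\alpha}.\tag{4.3}$$

**Proof.** By a diagonal argument it suffices to consider $\kappa=\kappa_N\to\infty$ with $\kappa=o(N)$, along a subsequence on which $\Psi_N\to\Psi$. Put $\kappa'=N^{3/4}$, so that $\ell=L_{11}(\kappa')$.

Let $\mu_N$ and $\mu_N'$ be the empirical laws of the pairs $(L_{ii}(\kappa),L_{ii}(\kappa'))$ and $(R_{jj}(\kappa),R_{jj}(\kappa'))$. Their second moments are tight. Along a further subsequence they therefore converge jointly in law, for the Wasserstein distance $W_1$, to random measures $\mu,\mu'$ with finite second moments. By (3.1), $\mu$ and $\mu'$ have the same mean vector.

We claim that almost surely, for all $a,a'>0$,
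$$\int e^{-a/x-a'/y}\,d\mu(x,y)=\exp\Big(-\int\Psi(ax+a'y)\,d\mu'(x,y)\Big),\tag{4.4}$$
and likewise with $\mu,\mu'$ exchanged.

Put $F_i=\exp(-a/L_{ii}(\kappa)-a'/L_{ii}(\kappa'))$. Let $Q$ be the matrix $aR(\kappa)+a'R(\kappa')$ computed without the first two rows $x_1,x_2$. By (3.2) and Lemma 3.1,
$$F_i=\exp(-x_iQx_i^*)+o_{\mathbb P}(1)\qquad(i=1,2).$$
After truncating the entries of $x_i$ at a large constant, the off-diagonal part of this form has conditional variance $O(N^{-2}\|Q\|\operatorname{tr}Q)=o_{\mathbb P}(1)$. Hence $F_i=\exp(-\sum_j|A_{ij}|^2Q_{jj})+o_{\mathbb P}(1)$.

Given $Q$, the last two exponentials are independent, with common mean
$$\prod_j\big(1-\Psi_N(Q_{jj})/N\big)=\Phi+o_{\mathbb P}(1),\qquad\Phi=\exp\Big(-\int\Psi(ax+a'y)\,d\mu_N'\Big).$$
Here we used the tightness of $N^{-1}\sum_jQ_{jj}^2$ and the trace bound in (3.2). It follows that $\mathbb E(F_1-\Phi)(F_2-\Phi)\to0$. By exchangeability, $p^{-1}\sum_iF_i-\Phi\to0$ in $L^2$. This proves (4.4), and the exchanged identity follows by considering $A^*$.

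Letting $a,a'\to0$ shows that $\mu$ and $\mu'$ live on $(0,\infty)^2$. By Appendix A, $\mu$ lives on the diagonal. Therefore
$$p^{-1}\sum_i|L_{ii}(\kappa)-L_{ii}(\kappa')|\to0\quad\text{in probability}.$$

Replacing one column changes $p^{-1}\sum_i\phi(L_{ii}(\kappa'))$ by $O(1/\kappa')$, by (3.2). The Efron-Stein inequality bounds its variance by $O(N^{-1/2})$. This gives the stated convergence, the choice $\phi(x)=x$ giving the part about $m$. It also shows that the marginals of $\mu$ are deterministic, equal to the limit law of $\ell$, and have mean $\lim\rho$. Since this law lives on $(0,\infty)$ and has finite mean, the bounds on $\rho$ and $r(\alpha)$ follow.

Finally let $\Psi(t)=ct^{\alpha/2}$, and let $S>0$ satisfy $\mathbb Ee^{-tS}=e^{-t^{\alpha/2}}$. Then $\mathbb ES^{-a}=\Gamma(1+2a/\alpha)/\Gamma(1+a)$. By (4.4) and the equality of means, the first marginals of $\mu$ and $\mu'$ are both the law of $\lambda/S$, where $\lambda^{-\alpha/2}=c\lambda^{\alpha/2}\,\mathbb ES^{-\alpha/2}$. Their mean is the right side of (4.3). ∎

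For entries $g/\sqrt N$ we have $\Psi(t)=t$ and $\rho\to1$. Together with (2.1), this gives
$$m_b(\kappa):=\sum_k\frac{\kappa}{b_k^2+\kappa^2}\to1\quad\text{in probability as }\kappa\to\infty.\tag{4.5}$$

## 5. Asymptotics of one numerator

### 5.1. Singular values

We need two lemmas. The first introduces a Gaussian component. Below, $G$ denotes an independent standard Gaussian matrix of the appropriate size.

**Lemma 5.1.** *There are a regular matrix $A'$ and numbers $\tau=\tau_N\to\infty$ with the following property. Put $Z=NA'+\sqrt\tau\,G$. The variables $m(\kappa)$ and $L_{ab}(\kappa)$, for fixed $\kappa>0$ and $a,b\in\{1,2\}$, have the same joint limits in law for $A$ and for $Z/N$, along any subsequence.*

**Proof.** Put $\epsilon=(\log N)^{-1/4}$, $\tau=\epsilon^{-1/2}$ and $v=\mathbb E[|\xi|^2;|\xi|\le\epsilon]$. By (4.1) and (R1),
$$c\log N\le\Psi_N(\sqrt N)\le N^{3/2}v+C\epsilon^{-2}.$$
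Hence $\lambda:=1/(N^2v)\le N^{-1/2}$. For $0\le u\le\tau$ define
$$\xi^{(u)}=\xi\,(1-\chi\,1_{|\xi|\le\epsilon})+g_u,\qquad g_u=\sqrt u\,g/N,$$
where $\chi$ is an independent Bernoulli variable of mean $\lambda u$. At $u=\tau$ these are the entries of $Z/N$, and their first terms are the entries of $A'$.

These laws, with or without $g_u$, are regular with uniform constants. Condition (R1) is immediate. For (R2), condition on the variables $\chi$: except with exponentially small probability, at least half of them vanish.

Let $F$ be a smooth, compactly supported function of finitely many of the listed variables, including at least one $m(\kappa)$. For the matrix with entries $\xi^{(u)}$, set the $(i,j)$ entry equal to $y$, and let $F_{ij}(y)$ be the average of $F$ over the other entries. We claim that the first three derivatives of $F_{ij}$ are bounded uniformly in $N,u,i,j,y$.

Consider
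$$\mathcal G=\begin{pmatrix}-\mathrm i\eta&A\\A^*&-\mathrm i\eta\end{pmatrix}^{-1},\qquad\operatorname{Im}\mathcal G=\operatorname{diag}(L,R),$$
whose upper left block is $\mathrm iL$. Let $S$ consist of the row indices $T=\{1,2,i\}$ and the column index $j$. Let $L'$ be computed without column $j$, and $R'$ without the rows $T$. The Schur complement formula and (3.2) give
$$-\operatorname{Im}\big((\mathcal G_{SS})^{-1}\big)=\operatorname{diag}\big((L'_{TT})^{-1},\,1/R'_{jj}\big).$$
Hence $\|\mathcal G_{SS}\|\le\Omega:=\operatorname{tr}L'_{TT}+R'_{jj}$, and $\Omega$ does not depend on $y$. The identity $\mathcal G\mathcal G^*=\mathcal G^*\mathcal G=\operatorname{Im}\mathcal G/\eta$ then gives $\|(\mathcal G^2)_{SS}\|\le\Omega/\eta$.

By the resolvent expansion, the $k$-th derivatives of $m$ and $L_{ab}$ in $y$ are $O(\Omega^k)$ and $O(\Omega^{k+1})$. On the support of $F$, the quantities $m(1)$ of the two minors are bounded. Proposition 3.2, applied to these minors, proves the claim.

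Let $\mathcal D=\Delta/(2\beta)$, where $\Delta$ is the Laplacian on $\mathbb F$. The derivative of $\mathbb EF$ in $u$ is the sum over $(i,j)$ of
$$N^{-2}\,\mathbb E\,\mathcal DF_{ij}(\xi^{(u)})-\lambda\,\mathbb E\big[F_{ij}(\xi+g_u)-F_{ij}(g_u);\,|\xi|\le\epsilon\big].$$
By Taylor's formula and symmetry, the subtracted term is $N^{-2}(\mathbb E\,\mathcal DF_{ij}(g_u)+O(\epsilon))$. Since $\mathbb E\min(|\xi|,1)=O(N^{-1/2})$, the whole expression is $O(\epsilon N^{-2})$. So $\mathbb EF$ changes by $O(\tau\epsilon)\to0$ between $u=0$ and $u=\tau$. The listed variables are tight, and the lemma follows. ∎

**Lemma 5.2.** *Let $Z'=H+\sqrt\tau\,G$, where $H$ is deterministic of any size $k\times(k+d)$ with $d\ge4$. Put $W=(Z'Z'^*)^{-1}$ and $w=\tau^{-1}+\operatorname{tr}W$. Then $\mathbb E[\operatorname{tr}W^2/w^2]\le1/(d-3)$.*

**Proof.** In singular value coordinates, the eigenvalues of $Z'Z'^*$ have a density $P$ proportional to
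$$\prod_i\lambda_i^{\beta(d+1)/2-1}e^{-\beta\lambda_i/2\tau}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\int\exp\Big(\frac\beta\tau\sum_i\sqrt{\lambda_i}\operatorname{Re}(U^*HV)_{ii}\Big)dU\,dV,$$
with Haar measures $dU,dV$. The integral is even and convex in each $\sqrt{\lambda_i}$, so it is nondecreasing in each $\lambda_i$.

Put $\phi_i=1/(\lambda_iw^2)$, which is bounded by $\tau$. Since $P$ vanishes at $\lambda_i=0$ and at collisions, integration by parts gives
$$\mathbb E\sum_i(\partial_i\phi_i+\phi_i\,\partial_i\log P)=0 .$$
The Haar integral contributes a nonnegative term. Moreover $\partial_i\phi_i\ge-1/(\lambda_iw)^2$, and
$$\sum_{i\ne j}\frac{\lambda_i^{-1}}{\lambda_i-\lambda_j}=-\sum_{i<j}\frac1{\lambda_i\lambda_j}\ge-\tfrac12(\operatorname{tr}W)^2 .$$
Therefore
$$\Big(\frac{\beta(d+1)}2-2\Big)\mathbb E\frac{\operatorname{tr}W^2}{w^2}\le\frac\beta2\,\mathbb E\frac{\tau^{-1}\operatorname{tr}W+(\operatorname{tr}W)^2}{w^2}\le\frac\beta2,$$
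which gives the result. ∎

**Proposition 5.3.** *For a regular matrix, $((\rho\sigma_k)^{-2})_k$ converges in law in $\ell^1$ to $(b_k^{-2})_k$, with $\nu=|p-q|$. Moreover $N\|u\|_4^4$ is tight if $u$ is a unit left or right singular vector for $\sigma_k$, with $k$ fixed, or a unit vector in the left or right kernel.*

**Proof.** We may assume that $p\le q$ and that $\rho$ converges. We also write $\rho$ for its limit.

*Step 1: Gaussian rows.* For $\kappa\le\kappa'$ we have
$$m(\kappa)\le\kappa^{-1}\#\{k:\sigma_k\le\kappa'\}+2\kappa\,m(\kappa')/\kappa'.$$
Apply Proposition 4.1 to $A'$, choosing first $\kappa$ and then $\kappa'$ large. It follows that the $k$-th smallest singular value of $NA'$ is tight for each fixed $k$.

Hence there is $s=s_N\to\infty$, with $s=o(\tau)$, such that replacing the $s$ smallest singular values of $NA'$ by zero produces a matrix $H$ with $\|NA'-H\|_{HS}^2=o_{\mathbb P}(\tau)$. Given $A'$, the total variation distance between $Z$ and $H+\sqrt\tau\,G$ is at most $C\|NA'-H\|_{HS}/\sqrt\tau$. We may therefore take $Z=H+\sqrt\tau\,G$.

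In a basis determined by $A'$, the first $s$ rows of $H$ vanish. Let $Z'$ consist of the other rows of $Z$. Its kernel has dimension $d=s+\nu$. Define $W,w$ as in Lemma 5.2.

Take the singular value decomposition of $Z'$, and then that of the first $s$ rows restricted to $\ker Z'$. After deleting $\nu$ zero columns, $Z$ becomes
$$\begin{pmatrix}\sqrt\tau\,\Theta&\sqrt\tau\,G_2\\0&\Sigma\end{pmatrix},\quad\text{with inverse}\quad\begin{pmatrix}\tau^{-1/2}\Theta^{-1}&-\Theta^{-1}G_2\Sigma^{-1}\\0&\Sigma^{-1}\end{pmatrix}.$$
Here $\Sigma$ holds the singular values of $Z'$, and $\Theta$ those of an $s\times(s+\nu)$ standard Gaussian matrix. The matrix $G_2$ is standard Gaussian, and $\Theta$, $G_2$ and $(A',Z')$ are independent.

*Step 2: the limit up to a random scale.* Put $\theta=\sqrt{sw}$. Let $h_k^*$ be the $k$-th row of $w^{-1/2}(\tau^{-1/2}I,\,-G_2\Sigma^{-1})$. Then
$$\theta^{-2}(ZZ^*)^{-1}=\sum_{k\le s}(s\Theta_k^2)^{-1}h_kh_k^*+E,\qquad E\ge0,\quad\operatorname{tr}E\le1/s .$$
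The Gram matrix of the $h_k$ is independent of $\Theta$. It satisfies $\mathbb E\|h_k\|^2=1$ and, by Lemma 5.2,
$$\mathbb E|h_k^*h_l-\delta_{kl}|^2\le2\,\mathbb E[\operatorname{tr}W^2/w^2]\to0 .$$
By (2.1), the terms with $k>K$ have small trace in probability when $K$ is large, uniformly in $N$. The first $K$ vectors are asymptotically orthonormal.

Lidskii's inequality now shows that the sequence $((\theta\sigma_k(Z))^{-2})_k$ differs from $((s\Theta_k^2)^{-1})_k$ by $o_{\mathbb P}(1)$ in $\ell^1$. It thus converges in law to $(b_k^{-2})_k$. Since the $b_k$ are distinct, the left singular vectors of $Z$ satisfy, for fixed $k$ and a suitable choice of phase,
$$\|u_k(Z)-h_k\|\to0\quad\text{in probability}.\tag{5.1}$$

*Step 3: the scale.* Let $\rho'>\rho$. On the event $\theta\ge\rho'$, the quantity $m(\kappa)$ of $Z/N$ is at least
$$\sum_k\frac{\kappa}{(\theta\sigma_k(Z)/\rho')^2+\kappa^2},$$
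which converges in law to $\rho'm_b(\rho'\kappa)$. For large $\kappa$ this limit is close to $\rho'$ with high probability, by (4.5). But $m(\kappa)$ is close to $\rho$, by Lemma 5.1 and Proposition 4.1. So $\mathbb P(\theta\ge\rho')\to0$. The same argument from below gives $\theta\to\rho$ in probability.

*Step 4: return to $A$.* The number $m(\kappa)$ is the integral of $\kappa(1+x^2)/(\kappa^2+x^2)$ against the measure
$$\sum_k(1+\sigma_k^2)^{-1}\delta_{\sigma_k}\quad\text{on }[0,\infty].\tag{5.2}$$
These functions span a dense subspace of $C[0,\infty]$. By Lemma 5.1, the measure (5.2) for $A$ converges in law to the one built from the points $b_k/\rho$. That measure has no mass at $0$ or $\infty$. Hence the individual $\sigma_k$ and the sum $\sum_k\sigma_k^{-2}$ converge jointly, which gives convergence in $\ell^1$.

Finally, a left singular vector with singular value $\sigma\ge0$ satisfies $N|u(i)|^2\le(1+\sigma^2)L_{ii}(1)$. The same holds for right vectors with $R$. The last assertion follows from Proposition 3.2. ∎

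### 5.2. Singular vectors

**Proposition 5.4.** *Let $A$ be regular of size $N\times N$. Take a subsequence along which $\rho$ converges and $\ell/\rho$ converges in law to a variable $y$. For fixed $K$, let $u_1,\dots,u_K$ be the first left singular vectors. Then the empirical law of the points*
$$\sqrt N\,(u_1(i),\dots,u_K(i)),\qquad 1\le i\le N,$$
*converges in probability to the law of $\sqrt y\,(g_1,\dots,g_K)$, where the $g_k$ are standard Gaussians independent of each other and of $y$. The same holds for right singular vectors.*

**Proof.** The claimed limit is invariant under changes of phase. We may thus give the $u_k$ independent uniform phases (signs, if $\mathbb F=\mathbb R$). By exchangeability it suffices to show that the points with $i=1,2$ converge in law to two independent copies of the limit.

First consider $Z$. Its rows are exchangeable, so we may replace the indices $1,2$ by uniformly chosen distinct indices $i_1,i_2$, and then use the model of Step 1 above.

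In the original basis, $h_k$ is the sum of a vector of norm $(\tau w)^{-1/2}=\theta^{-1}\sqrt{s/\tau}=o_{\mathbb P}(1)$ and a vector $\tilde h_k$. Given $A'$, $Z'$ and $\Theta$, the $\tilde h_k$ are i.i.d. centred Gaussian vectors. Their covariance $Q$ satisfies $\operatorname{tr}Q\le1$ and $\mathbb E\operatorname{tr}Q^2\to0$. Hence
$$\mathbb E\,NQ_{i_1i_1}\le1,\qquad\mathbb E|NQ_{i_1i_2}|^2\to0 .$$
An error of norm $o_{\mathbb P}(1)$ changes a uniformly chosen coordinate by $o_{\mathbb P}(N^{-1/2})$. By (5.1), every subsequential limit of the array $(\sqrt Nu_k(i_a))$ has the form $(\sqrt{y_a}\,g_{ak})$, with i.i.d. standard Gaussians $g_{ak}$ independent of $(y_1,y_2,(b_k))$.

These limits transfer to $A$ as in Step 4. Indeed, the $L_{ab}(\kappa)$ are the integrals of the same functions against the measure (5.2) weighted by $Nu_k(a)\overline{u_k(b)}$, and the limiting atoms are distinct.

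It remains to identify $(y_1,y_2)$. We have
$$L_{aa}(\kappa)=\sum_k\frac{\kappa\,N|u_k(a)|^2}{\sigma_k^2+\kappa^2}\ \longrightarrow\ y_a\sum_k\frac{\kappa\,|g_{ak}|^2}{b_k^2/\rho^2+\kappa^2}$$
jointly in law. The tail $k>K$ is negligible because its average over the coordinates is at most $\kappa\sum_{k>K}\sigma_k^{-2}$.

Given $(b_k)$, the last series has mean $\rho\,m_b(\rho\kappa)$ and variance at most $2\rho\,m_b(\rho\kappa)/\kappa$. By (4.5), the right side tends to $\rho y_a$ as $\kappa\to\infty$. Proposition 4.1 and exchangeability then show that $y_1,y_2$ are independent copies of $y$. Right vectors are treated by transposition. ∎

## 6. Asymptotics of the product

### 6.1. The characteristic polynomial

We work in the setting of either theorem. It suffices to consider subsequences along which all $\rho_j$ and the laws of all $\ell_j$ converge.

Call a matrix *monomial* if it is a permutation matrix with its nonzero entries replaced by elements of $\mathbb U$. Replace each $B_j$ by $\Pi_jB_j\Pi_j'$, with independent uniform monomial matrices $\Pi_j,\Pi'_j$. This preserves the law of $Y_n$: an i.i.d. denominator keeps its law, and if $B_j=I$ the new factor is absorbed by $A_j$.

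Write $\rho_jNA_j=U_j\Sigma_jV_j^*$ with $U_j,V_j$ unitary (orthogonal if $\mathbb F=\mathbb R$). The singular values $s_{j,1}\le s_{j,2}\le\cdots$ come first and the kernel vectors last. Put
$$M_j=\varpi_j\frac{N}{a_j}\,U_j^*B_jV_{j-1},\qquad\varpi_j=\frac{\sqrt{\rho_{j-1}\rho_j}}{r_{j-1}(\alpha_j)\,r_j(\alpha_j)} .$$
The $\varpi_j$ are bounded, and $\varpi_j=1$ if $\alpha_j=2$. The matrix $t_NY_n$ is similar to $M_1^{-1}\Sigma_1\cdots M_n^{-1}\Sigma_n$.

**Lemma 6.1.** *Fix $K$. Restrict each $M_j$ to the rows and columns that belong to the first $K$ singular vectors or to kernel vectors. These blocks converge in law to corners of independent copies of $\mathcal M^{(\alpha_j)}$, jointly with the singular values and independently of their limits.*

**Proof.** Condition on the numerators. The $M_j$ are then independent, so it suffices to show that each conditional law converges in probability. By Proposition 5.3, all vectors involved satisfy $\|u\|_4^4=O_{\mathbb P}(1/N)$. We drop the index $j$ where possible.

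*Identity denominator.* The entries are $\sqrt N\sum_i\epsilon_i\overline{u_k(i)}\,v_l(\pi(i))$, with a uniform permutation $\pi$ and independent uniform $\epsilon_i\in\mathbb U$. Given $\pi$, they are sums of independent symmetric terms. The conditional covariance matrix has mean $(N/N_j)I$. Its entries have variance $O_{\mathbb P}(1/N)$, by the standard bound
$$\operatorname{Var}\sum_ix_iy_{\pi(i)}\le\|x\|_2^2\|y\|_2^2/(N_j-1).$$
The sum of the fourth moments of the terms has mean at most $N\|u_k\|_4^4\|v_l\|_4^4=o_{\mathbb P}(1)$. Lyapunov's theorem applies.

*Independent entries of index 2.* Truncate the entries at $\varepsilon_Na$, with $\varepsilon_N\to0$ so slowly that $N^2\mathbb P(|\zeta|>\varepsilon_Na)\to0$. The entries of $M$ are then uncorrelated, with variance tending to one. The sum of fourth moments is $O(\varepsilon_N^2N^2\|u_k\|_4^4\|v_l\|_4^4)=o_{\mathbb P}(1)$. Lyapunov's theorem applies again.

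*Index $\alpha<2$.* Now all factors are square. Let $\phi_i,\psi_{i'}\in\mathbb F^K$ be the points of Proposition 5.4 for $U_j$ and $V_{j-1}$. Put $\chi_N(z)=N^2\,\mathbb E(1-\cos\operatorname{Re}(z\zeta/a))$. The characteristic function of the block of $M/\varpi$, at a $K\times K$ matrix $T$, is
$$\prod_{i,i'}\big(1-N^{-2}\chi_N(\phi_i^*T\psi_{i'})\big).$$
By Karamata's theorem, $\chi_N(z)\le C(1+|z|^2)$. Truncating $\zeta/a$ at a large constant shows that the $\chi_N$ are asymptotically equicontinuous on compact sets.

Proposition 5.4 and the tightness of the empirical fourth moments show that the product is $\exp(-\mathbb E\chi_N(X))+o_{\mathbb P}(1)$. Here $X=\sqrt{yy'}\,g^*Tg'$, with independent standard Gaussian vectors $g,g'$ and independent limits $y,y'$ of $\ell_j/\rho_j$ and $\ell_{j-1}/\rho_{j-1}$.

The law of $X$ is invariant under the unit scalars of $\mathbb F$, so $\zeta$ may be replaced by $|\zeta|$. Regular variation and a change of variable give
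$$\mathbb E\chi_N(X)\to\mathbb E(yy')^{\alpha/2}\int_0^\infty\mathbb E\big(1-\cos\operatorname{Re}(t\,g^*Tg')\big)\,\alpha t^{-\alpha-1}dt .$$
The integral is the characteristic exponent of the corner of $\mathcal M^{(\alpha)}$, and $\mathbb E(yy')^{\alpha/2}=\lim\varpi^{-\alpha}$. ∎

Expand the characteristic polynomial of $M_1^{-1}\Sigma_1\cdots M_n^{-1}\Sigma_n$ by the Cauchy-Binet formula. Apply Jacobi's identity
$$\det M^{-1}[I,I']=(-1)^{\sum I+\sum I'}\det M[I'^c,I^c]/\det M .$$
Each index set occurs twice, so the signs cancel. Thus, with probability tending to one, $\Xi_N$ is the zero set of
$$f_N(z)=\sum_{k=0}^Nc_k(-z)^k,\qquad c_k=\sum_{J_1,\dots,J_n}\ \prod_{j=1}^n\frac{\det M_j[J_j^+,J_{j-1}^+]}{\prod_{i\in J_j}s_{j,i}} .\tag{6.1}$$
Here $J_j$ runs over the sets of $k+\min(\nu_j,\nu_{j+1})$ indices of singular values of $A_j$. The sign $+$ adjoins the kernel indices of $U_j$, respectively of $V_{j-1}$, so that the minor of $M_j$ has size $k+\nu_j$.

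Let $f_N^K$ and $c_k^K$ be obtained by restricting all $J_j$ to $\{1,\dots,K\}$. By Proposition 5.3 and Lemma 6.1, the $f_N^K$ converge jointly in law to polynomials $f^K$. These are given by the same formula, with hard edge points and the arrays $\mathcal M^{(\alpha_j)}$. For square factors, $f^K$ is the determinant in Theorem 2.2.

**Proposition 6.2.** *The $f^K$ converge in probability to an entire function $f$, and $f_N\to f$ in law, both for locally uniform convergence.*

**Proof.** Let $\mathbb E_\Pi$ denote the average over the monomial matrices only. Let $e_l$ be the $l$-th elementary symmetric function, applied to eigenvalues when its argument is a matrix.

The $l\times l$ minors of $\Pi_jB_j\Pi_j'$ are orthogonal under $\mathbb E_\Pi$, because of the random signs. Because of the permutations, they all have second moment $e_l(B_jB_j^*)\binom{N_j}l^{-2}$. Multiplication by fixed unitary matrices acts unitarily on the array of minors, so it preserves both properties.

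The terms of $c_k$ in (6.1) are therefore orthogonal. With $l_j=k+\nu_j$ and $l_j'=k+\min(\nu_j,\nu_{j+1})$, the bound $\binom{N_j}l\ge(N/l)^l$ gives
$$\mathbb E_\Pi|c_k|^2\le\prod_j(Cl_j)^{2l_j}\;e_{l_j}(B_jB_j^*/a_j^2)\;e_{l_j'}\big((s_{j,i}^{-2})_i\big).\tag{6.2}$$
The same holds for $c_k^K$, with only the indices $i\le K$.

The norms $\|B_j\|_{HS}/a_j$ are tight. So, outside an event of arbitrarily small probability, they are bounded and the sequences $(s_{j,i}^{-2})_i$ lie in a compact subset of $\ell^1$. Then $e_l(B_jB_j^*/a_j^2)\le C^l/l!$.

For nonnegative $x$ in a compact subset of $\ell^1$, and all $\varepsilon,t>0$,
$$e_l(x)\le t^{-l}\prod_i(1+tx_i)\le C_\varepsilon t^{-l}e^{\varepsilon t}.$$
Taking $t=l/\varepsilon$ gives $e_l(x)\le C_\varepsilon(e\varepsilon/l)^l$. Since $l_j-l_j'$ is bounded, the right side of (6.2) is $O_\varepsilon(\varepsilon^k)$ for every $\varepsilon>0$.

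For fixed $k$, orthogonality also gives
$$\mathbb E_\Pi|c_k-c_k^K|^2\le C_k\sum_j\sum_{i>K}s_{j,i}^{-2}.$$
Hence, for all $r,\varepsilon>0$,
$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sup_{|z|\le r}|f_N-f_N^K|>\varepsilon\Big)=0 .$$
It follows that $(f^K)$ is Cauchy in probability, and that $f_N$ converges in law to its limit. ∎

### 6.2. Limits at the origin

Write $f(z)=\sum_k\mathsf c_k(-z)^k$. We first show that, almost surely,
$$\mathsf c_0\ne0,\qquad\text{and, for square factors,}\quad\mathsf c_1^2\ne2\mathsf c_2.\tag{6.3}$$

Condition on the hard edge points and the Poisson points. Each of $\mathsf c_0$ and $\mathsf c_1^2-2\mathsf c_2$ is then a limit in probability of homogeneous polynomials, of fixed degree, in independent Gaussians. The coefficient of each monomial is eventually constant.

Such a limit is almost surely nonzero as soon as one of these coefficients is nonzero. To see this, pass to an almost surely convergent subsequence and fix all variables outside that monomial. The limit is a polynomial in the remaining finitely many variables, and by homogeneity the monomial keeps its coefficient.

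For $\mathsf c_0$, different terms of (6.1) contain different monomials, so a nonzero coefficient exists. The variable $\mathsf c_1^2-2\mathsf c_2$ is the limit of $\operatorname{tr}(D_n^K\mathcal M_n^K\cdots D_1^K\mathcal M_1^K)^2$. There, the monomial with all indices equal to $1$ has a positive coefficient. This proves (6.3).

In particular $f\not\equiv0$. By Proposition 6.2 and Hurwitz's theorem, $\Xi_N$ converges in law to the zero set $\Xi$ of $f$.

**Proof of Theorem 2.1.** The law of $f$ depends only on $\mathbb F$, $n$ and the $\nu_j$. To identify $\Xi$ for $\mathbb F=\mathbb C$, take $B_j=I$ and $A_j=G_j/\sqrt N$ with standard Gaussian $G_j$. Then $t_NY_n=(1+o(1))\,G_1\cdots G_n$.

By [2, Theorem 2], the eigenvalues of $G_1\cdots G_n$ have density proportional to $\prod_i\omega_n(z_i)\prod_{i<j}|z_i-z_j|^2$. Since $\int|z|^{2k}\omega_n(z)\,d^2z=\pi\prod_j(k+\nu_j)!$, they form the determinantal process with kernel
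$$\frac1\pi\sqrt{\omega_n(z)\omega_n(w)}\sum_{k=0}^{N-1}\frac{(z\bar w)^k}{\prod_j(k+\nu_j)!}.$$
The sum converges locally uniformly, so these processes converge in law to the one with kernel $\mathbb K_n$. ∎

**Proof of Theorem 2.2.** The convergence has been proved. We next bound the order of $f$. For $0<a\le2$ and $x_i\ge0$,
$$e_k\big((x_i^2)_i\big)\le e_k\big((x_i^a)_i\big)^{2/a}\le\Big(\sum_ix_i^a\Big)^{2k/a}k!^{-2/a}.$$
Fix a small $\varepsilon>0$. We apply this inequality twice in (6.2).

First take $x_i=1/s_{j,i}$ for $i\le K$, and $a=1+\varepsilon$. The sum converges in law to a partial sum of the convergent series in (2.1).

Next take for $x_i$ the row norms of $B_j/a_j$, and $a=\alpha_j':=\min(\alpha_j+\varepsilon,2)$. Hadamard's inequality gives $e_k(B_jB_j^*/a_j^2)\le e_k((x_i^2)_i)$. The sum is at most $\sum_{i,i'}|(B_j)_{ii'}/a_j|^{\alpha_j'}$, which is tight by Karamata's theorem.

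So for each $\delta>0$ there is a constant $C$, independent of $K$, such that for large $N$, outside an event of probability $\delta$,
$$\mathbb E_\Pi|c_k^K|^2\le C^kk!^{-2\varkappa},\qquad\varkappa=\sum_j\Big(\frac1{\alpha_j'}+\frac1{1+\varepsilon}-1\Big).$$
By Markov's inequality and a union bound, with probability at least $1-2\delta$ we have $|c_k^K|\le C'^kk!^{-\varkappa}$ for all $k\ge1$. This closed condition survives the limits $N\to\infty$ and then $K\to\infty$. Thus $f$ almost surely has order at most $1/\varkappa$. Letting $\varepsilon\to0$ gives the stated bound.

Suppose now that some $\alpha_j<2$, so that the order is less than $2$. If $f$ had no zero, Hadamard's factorization and $f(0)=1$ would give $f(z)=e^{-\mathsf c_1z}$. This contradicts (6.3).

Finally, let $\mathbb F=\mathbb C$ and let $\mathcal H$ be the process with kernel $\mathbb K_n$. By Kostlan's theorem [17, Theorem 4.7.1], its squared moduli are distributed as independent variables, the $k$-th being a product of $n$ independent Gamma$(k)$ variables. Hence $\mathcal H$ almost surely has $(1+o(1))r^{2/n}$ points in the disc of radius $r$, as $r\to\infty$. By Jensen's formula, $\Xi$ has only $o(r^{2/n})$.

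Suppose that $\lambda_N\Xi_N\to\mathcal H$ for deterministic $\lambda_N$. Pass to a subsequence with $\lambda_N\to\lambda\in\mathbb C\cup\{\infty\}$. A finite nonzero $\lambda$ is excluded by the two growth rates. If $\lambda=\infty$, the limit is empty, because $0\notin\Xi$. If $\lambda=0$, the limit has a point at the origin, because $\Xi$ is nonempty. Neither is true of $\mathcal H$. ∎

**Remark 6.3.**

1) With $B_j$ and $\sqrt NA_j$ standard complex Gaussian, the matrices $X_j=\sqrt NB_j^{-1}A_j$ are Cauchy-Lorentz. Here $a_j=N$ and $\rho_j\to1$. Theorem 2.1 gives the kernel $\mathbb K_n$ for $N^{n/2}X_1\cdots X_n$, with the scaling found in [3].

2) Let $C_1,\dots,C_n$ be independent, with entries whose real and imaginary parts are independent standard Cauchy variables. For $A_j=C_j/N$ we have $\Psi(t)=4\sqrt{t/\pi}$, and (4.3) gives $\rho_j\to\pi/4$. So the eigenvalues of
$$\Big(\frac{\pi}{4\sqrt N}\Big)^nC_1\cdots C_n$$
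converge to the process with kernel $\mathbb K_n$. For real standard Cauchy entries the constant is $\pi/2$, and the limit is that of real Ginibre products.

3) If the factors are square and the numerators are also multiples of i.i.d. matrices with an index, Theorem 2.2 applies to $Y_n^{-1}$. The limit of the largest eigenvalues of $Y_n$ then depends only on the field and on the indices of the numerators.

## Appendix A

Let $\Psi$ be an unbounded function of the form (4.2). Let $\mu,\mu'$ be laws on $(0,\infty)^2$ with finite second moments and the same mean $(\bar x,\bar y)$. Assume (4.4) and the exchanged identity. We show that $\mu$ lives on the diagonal.

Let $(w_j,x_j',y_j')_{j\ge1}$ be a Poisson process of intensity $\Lambda\otimes\mu'$. By (4.4), the pair $(x,y)$ defined by
$$\frac1x=\vartheta\bar x+\sum_jw_jx_j',\qquad\frac1y=\vartheta\bar y+\sum_jw_jy_j'$$
has law $\mu$. Since $1-\mathbb Ee^{-t/x}\le\Psi(t\bar x)$, we have $\mathbb P(x<t)=O(t^{\gamma/2})$, and similarly for $y$. So $h=\log(x/y)$ is square integrable.

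Define two probability vectors by
$$p_0=\vartheta\bar xx,\quad p_j=w_jx_j'x,\qquad q_0=\vartheta\bar yy,\quad q_j=w_jy_j'y .$$
The index $0$ is omitted if $\vartheta=0$. Make the same construction independently with $\mu,\mu'$ exchanged, obtaining $x',y',h',p',q'$.

Consider
$$J=\sum_{j\ge1}(p_j-q_j)\log\frac{p_j(1-p_j)}{q_j(1-q_j)}=-h\,(p_0-q_0)+\sum_{j\ge1}(p_j-q_j)\log\frac{x_j'(1-p_j)}{y_j'(1-q_j)} .$$
By Mecke's formula, the last sum has mean
$$\int\Lambda(dw)\;\mathbb E\Big[(p-q)\log\frac{x'(1-p)}{y'(1-q)}\Big],\qquad p=\frac{wxx'}{1+wxx'},\quad q=\frac{wyy'}{1+wyy'} .$$
Now $x'(1-p)=(1/x'+wx)^{-1}$ is the value taken by $x'$ when the point $(w,x,y)$ is added to its Poisson process. The same holds for $y'(1-q)$. Mecke's formula, read backwards, turns the integral into
$$\mathbb E\Big[h'\sum_{j\ge1}(p_j'-q_j')\Big]=-\mathbb E[h'(p_0'-q_0')].$$
The same steps with absolute values give the bound $2\mathbb E|h'|$, which justifies them.

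The function $(a,b)\mapsto(a-b)\log(a/b)$ is convex. Hence, by Jensen's inequality in $(x',y')$,
$$\mathbb EJ=-\vartheta\,\mathbb E\Big[(xx'-yy')\log\frac{xx'}{yy'}\Big]\le-\mathbb E\Big[(p_0-q_0)\log\frac{p_0}{q_0}\Big].$$
So $I=J+(p_0-q_0)\log(p_0/q_0)$ satisfies $\mathbb EI\le0$.

We now show that $I\ge0$, which is the concavity of the Bethe entropy [14]. For $0<t<1$ put $\delta=p-q$, $r=q+t\delta$ and $S=\sum_{j\ge0}\delta_j^2/r_j<\infty$. Then
$$I=\int_0^1\Big(S-\sum_{j\ge1}\frac{\delta_j^2}{1-r_j}\Big)dt .$$
Since $\sum_k\delta_k=0$, Cauchy-Schwarz gives
$$\delta_j^2=\Big(\sum_{k\ne j}\delta_k\Big)^2\le(1-r_j)\Big(S-\frac{\delta_j^2}{r_j}\Big),$$
that is, $\delta_j^2/(1-r_j)\le r_jS$. The integrand is therefore nonnegative, and $I=0$ almost surely.

If $\vartheta>0$, the integrand is at least $r_0S$, so $S=0$. Then $\bar xx=\bar yy$. Taking means gives $\bar x=\bar y$, and hence $x=y$.

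If $\vartheta=0$, there are infinitely many Poisson points. Equality in Cauchy-Schwarz for every $j$ forces $\delta_k/r_k$ to be constant in $k$, hence zero. So $x_j'/y_j'=y/x$ for all $j$. These ratios are i.i.d., so they equal a deterministic constant $c$. Taking means gives $\bar x=c\bar y$ and $\bar y=c\bar x$. Thus $c=1$ and $x=y$. ∎

## Appendix B

We verify the examples of section two. Let $\zeta\not\equiv0$ be symmetric and in Feller's class, and put $Q(t)=\mathbb E\min(|\zeta|^2/t^2,1)$. There are $\gamma_0\in(0,1)$ and $t_0$ such that, for almost every $t\ge t_0$,
$$-tQ'(t)=2t^{-2}\,\mathbb E[|\zeta|^2;|\zeta|\le t]\ge\gamma_0Q(t).$$
So $t^{\gamma_0}Q(t)$ is nonincreasing on $[t_0,\infty)$.

Let $d\le N$ tend to infinity, and define $h$ by $dQ(h)=1$. Since $t^2Q(t)$ is nondecreasing, $h\ge c\sqrt d$. Put $\xi=\chi\zeta/h$, where $\chi$ is an independent Bernoulli variable of mean $d/N$. The left side of (R1) equals $dQ(ht)\le t^{-\gamma_0}$.

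Esseen's inequality [18] states that, for i.i.d. real variables $X_i$,
$$\sup_a\mathbb P(|X_1+\dots+X_M-a|\le t)\le C\big(M\,\mathbb E\min(|X_1-X_2|^2/t^2,1)\big)^{-1/2}.$$
Apply it to $\operatorname{Re}\xi$. By symmetry, the expectation is at least $dQ(ht)/(4N)$. The left side of (R2) is therefore at most $C_\delta t^{\gamma_0/2}$ for $t\ge t_0/h$. If $d\ge N^\varepsilon$, this gives (R2) with a smaller exponent.

Suppose instead that $\zeta$ has a bounded density and $d/\log N\to\infty$. For $h^{-2}\le t\le t_0/h$, the previous bound gives $C_\delta h^{-\gamma_0/2}\le C_\delta t^{\gamma_0/4}$. For $t\le h^{-2}$, condition on the Bernoulli variables. They all vanish with probability at most $e^{-\delta d}\le C_\delta/N$. Otherwise one summand alone gives the bound $Cht\le C\sqrt t$. This proves (R2). ∎
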